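# OUTER APPROXIMATION FOR GLOBALLY MINIMIZING A CONCAVE FUNCTION: NEARLY EXACT ORACLE COMPLEXITY IN TERMS OF SPHERICAL CODES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Outer approximation, which goes back to Kelley [15] in convex programming, is one of the basic methods for the problem

$$\text{Minimize } f(x), \text{ s.t. } x\in D=\{x\in R^n: g(x)\leqslant 0\}, \qquad \textbf{(P)}$$

where $f$ is continuous and quasi-concave, $g$ is finite and convex (for instance $g=\max_i g_i$), and $D$ is nonempty and compact. We write $\mu$ for the optimal value.

Hoffman's method [12] for concave minimization needs an interior point of $D$. Thieu, Tam and Ban [21] removed this requirement. Their algorithm minimizes $f$ over a polytope $S_k\supset D$ and cuts off the minimizer $x^k$ by linearizing $g$ at $x^k$. They proved that it either stops at an optimal solution or has only optimal limit points. In particular, for every $\varepsilon>0$ it reaches an *$\varepsilon$-solution*, i.e. a point $\bar x$ with

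$$g(\bar x)\leqslant\varepsilon,\qquad f(\bar x)\leqslant\mu .$$

The theorem was later extended to more general cutting schemes (see [13]). It does not say how many steps are needed.

Quantitative results are of two kinds.

- Upper bounds. Pirani [19] recently bounded by $O(\varepsilon^{-d/2})$ the number of gradient cuts for a smooth convex function that is curved in $d$ directions. The order $\varepsilon^{-(n-1)/2}$ is known for approximating convex bodies by polytopes [6, 10], also in an affine invariant form with a factor $e^{O(n)}$ [18]. It is also known for adaptive cutting schemes that solve a distance problem at each step [2, 4, 16].
- Lower bounds. These come from the Euclidean ball; see [5].

The best bounds of the two kinds agree in the power of $\varepsilon$. As far as we know, they leave a gap that is exponential in $n$.

We reduce this gap to a factor of order $n\log(n/\eta)$, where $\eta$ is the relative tolerance defined below. Throughout, $n\geqslant2$, and we are given numbers $R,L$ with the following properties: $D$ lies in the ball of radius $R$ about the origin, and the subgradients of $g$ have Euclidean norm at most $L$ on the ball of radius $2R$. Such numbers always exist ([20], Theorem 24.7). No interior point and no smoothness are assumed.

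The objective is known explicitly. The constraint is accessed through *evaluations*, each returning $g(x)$ and one subgradient $a(x)$. We count evaluations and cuts, not arithmetic operations. Put

$$\eta=\frac{\varepsilon}{LR},\qquad \Lambda=n\log\frac{36n}{\eta},$$

and suppose $0<\eta\leqslant1$. Let $A_n(\eta)$ be the largest number of unit vectors in $R^n$ whose pairwise inner products are at most $1-\eta$. This is the size of the largest *spherical code* with angle $\arccos(1-\eta)$.

Let $E_n(\eta)$ be the least number of evaluations with which a randomized method can find an $\varepsilon$-solution of every such problem with probability at least $2/3$. Our main result is

$$\frac{A_n(\eta)}{17}-1\;\leqslant\; E_n(\eta)\;\leqslant\;30\,\Lambda\,A_n(\eta). \tag{1}$$

It holds for all $n\geqslant 2$ and $0<\eta\leqslant1$ simultaneously. At $\eta=1/2$, for example, the complexity of (P) is the kissing number of $R^n$, up to a factor $O(n\log n)$. More precisely:

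1) The upper bound is attained with the cuts of [21], one evaluation per step and no projection onto $D$. The essential change is that $f$ is minimized over a randomly chosen part of $S_k$. With decreasing tolerances, the convergence statement of [21] is retained.

2) A deterministic version needs $O(n\Lambda^2A_n(\eta))$ evaluations.

3) The lower bound already holds for piecewise linear $f$ and $g$.

4) The same quantity determines, up to a factor $O(n\Lambda)$, the worst-case number of inequalities needed to approximate a convex subset of the unit ball from outside, within that ball.

For fixed $n$, our upper bound contains a factor $\log(1/\eta)$ that is absent from the cut counts in [2, 4, 16]. What we gain is the dependence on the dimension.

Several ingredients are borrowed. Adding a normal vector to a point in order to obtain separated points is the device of Minty [17], Dudley [10] and Bronshtein and Ivanov [6]. Restricting a code to a cap is standard in coding theory (see [8]). The bound on domination in a directed graph by its independence number is related to [11]. Progress through random choices is exploited by Clarkson [7] for polytope approximation and by Angluin and Dohrn [3] in learning. The derandomization uses the approximating samples of Vapnik and Chervonenkis [22].

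Section 2 contains two facts on codes and the algorithm. Section 3 proves convergence together with the upper bound. Section 4 removes the randomness. Section 5 treats linear constraints and the lower bounds, and Section 6 gives two examples.

## 2. DESCRIPTION OF THE ALGORITHM

By rescaling $x$ and $g$ we assume from now on that $R=L=1$, so that $\varepsilon=\eta$. We write $B$ for the closed unit ball and $A=A_n(\eta)$. Note that $\Lambda>8$. All constants implied by $O(\cdot)$ are absolute.

We begin with the link between cuts and codes.

PROPOSITION 1. *Let $\zeta>0$. Suppose that $x_1,\dots,x_M\in B$ and $a_1,\dots,a_M\in B$ satisfy*

$$\langle a_i,x_i-x_j\rangle\geqslant\zeta\quad\text{for all } i\ne j.$$

*Then $M\leqslant A_n(\zeta)$.*

*Proof.* We may assume $M\geqslant2$, so that every $a_i\neq0$. Since $\|x_i+a_i\|\leqslant2$, there is $\lambda_i\geqslant1$ for which $e_i=(x_i+\lambda_ia_i)/2$ is a unit vector. The inequality $\|p+q\|^2\geqslant4\langle p,q\rangle$ gives, for $i\neq j$,

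$$\|e_i-e_j\|^2\geqslant\langle x_i-x_j,\lambda_ia_i-\lambda_ja_j\rangle=\lambda_i\langle a_i,x_i-x_j\rangle+\lambda_j\langle a_j,x_j-x_i\rangle\geqslant2\zeta .$$

Hence $\langle e_i,e_j\rangle\leqslant1-\zeta$. ∎

The bound cannot be improved, as the choice $x_i=a_i=e_i$ shows. We also need to know that a small change of the tolerance costs only a constant factor. Put

$$\rho=1-\frac1{4n}.$$

PROPOSITION 2. *For every $\zeta>0$ we have $A_n(\rho\zeta)\leqslant11A_n(\zeta)$.*

*Proof.* Let $s=1/(2\sqrt n)$, so that $\rho=1-s^2$. Fix a unit vector $e$ and let $w$ be uniform on the unit sphere. The variable $\langle w,e\rangle^2$ has mean $1/n$ and second moment at most $3/n^2$. By the Paley–Zygmund inequality it is at least $s^2$ with probability at least $3/16$. Therefore

$$\Pr(\langle w,e\rangle\geqslant s)\geqslant 3/32>1/11.$$

Take a code of size $A_n(\rho\zeta)$. By averaging, there is a unit vector $w$ such that at least a fraction $1/11$ of the code satisfies $\langle w,e\rangle\geqslant s$. Write each of these vectors as $e=tw+u$ with $u\perp w$, and set

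$$\Phi(e)=\frac{(t-s)w+\sqrt{1-s^2}\,u}{1-st}.$$

For $e=tw+u$ and $e'=t'w+u'$, expansion gives

$$1-\langle\Phi(e),\Phi(e')\rangle=\frac{(1-s^2)(1-\langle e,e'\rangle)}{(1-st)(1-st')}.$$

Taking $e'=e$ shows that $\Phi(e)$ is a unit vector. As $s\leqslant t,t'\leqslant1$, the denominator lies in $(0,\rho^2]$. So for $e\neq e'$ the right side is at least $\rho\cdot\rho\zeta/\rho^2=\zeta$. Thus the images form a code counted by $A_n(\zeta)$. ∎

Let $\delta=\eta/(8n)$, and divide $R^n$ by a grid into closed cubes of diameter $\delta$. The cubes that meet $B$ will be called *cells*. They have side $\delta/\sqrt n$ and lie in $(1+\delta)B$. Since $\operatorname{vol}B\leqslant(2\pi e/n)^{n/2}$ and $\delta\leqslant1/16$, their number is at most

$$\left(\frac{\sqrt{2\pi e}\,(1+\delta)}{\delta}\right)^n\leqslant\left(\frac{36n}{\eta}\right)^n=e^{\Lambda}. \tag{2}$$

THE ALGORITHM.

*Initialization.* Take any polytope $S_1\supset D$ and put $\gamma_1=+\infty$.

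*Step* $k=1,2,\dots$ We have a polytope $S_k\supset D$ and a record value $\gamma_k$. If $\gamma_k$ is finite, it is the value of $f$ at a stored *record point*. Call a cell $Q$ *live* if $S_k\cap Q$ contains a point with $f<\gamma_k$. For each live cell let

$$y(Q)=\arg\min\{f(x):x\in S_k\cap Q\},$$

ties being broken by a fixed rule.

If no cell is live, stop and return the record point. Otherwise choose a live cell $Q$ uniformly at random, and evaluate $g$ at $y=y(Q)$.

a) If $g(y)\leqslant\eta$, make $y$ the record point, and put $\gamma_{k+1}=f(y)$, $S_{k+1}=S_k$.

b) If $g(y)>\eta$, put $\gamma_{k+1}=\gamma_k$ and

$$S_{k+1}=S_k\cap\{x:h_Q(x)\leqslant0\},\qquad h_Q(x)=g(y)+\langle a(y),x-y\rangle. \tag{3}$$

Go to step $k+1$.

*Remark 1.* By quasi-concavity, $y(Q)$ can be taken to be a vertex of $S_k\cap Q$, and the vertex sets can be updated as in [21]. Finding the live cells needs no evaluation of $g$, but the arithmetic involved is exponential in $n$. The proofs of the upper bounds use only the continuity of $f$.

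## 3. CONVERGENCE THEOREM

Since $h_Q\leqslant g$, every $S_k$ contains $D$. The sets $S_k$ and the numbers $\gamma_k$ are nonincreasing, so a cell that has ceased to be live never becomes live again.

Fix a step $k$. With each live cell $Q$ associate the following set of live cells:

$$H(Q)=\begin{cases}\{Q': f(y(Q'))\geqslant f(y(Q))\}&\text{if } g(y(Q))\leqslant\eta,\\[2pt] \{Q': h_Q(y(Q'))>\delta\}&\text{if } g(y(Q))>\eta.\end{cases} \tag{4}$$

These sets serve only in the analysis. Because $\eta>\delta$, we always have $Q\in H(Q)$.

If $Q$ is chosen, then no cell $Q'\in H(Q)$ is live at the next step. Indeed, in case a) the minimum of $f$ over $S_k\cap Q'$ is at least $\gamma_{k+1}$. In case b) the function $h_Q$ is positive on all of $Q'$, since $\|a(y)\|\leqslant1$ and $Q'$ has diameter $\delta$.

The next proposition shows that the sets $H(Q)$ are large on average.

PROPOSITION 3. *Let $Q_1,\dots,Q_v$ be live cells, repetitions being allowed. Then $Q_j\in H(Q_i)$ for at least $v^2/(24A)$ ordered pairs $(i,j)$.*

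*Proof.* Join two distinct indices $i,j$ by an edge if $Q_j\in H(Q_i)$ or $Q_i\in H(Q_j)$. Let $I$ be an independent set of this graph, and write $y_i=y(Q_i)$.

Any two indices with $g(y_i)\leqslant\eta$ and $g(y_j)\leqslant\eta$ are joined, so $I$ contains at most one such index. Let $i\neq j$ be two of the remaining indices in $I$. From $Q_j\notin H(Q_i)$ we get

$$\langle a(y_i),y_i-y_j\rangle\geqslant g(y_i)-\delta>\eta-\delta .$$

The points $y_i/(1+\delta)$ lie in $B$, and

$$\frac{\eta-\delta}{1+\delta}\geqslant\eta\,\frac{1-1/(8n)}{1+1/(8n)}\geqslant\rho\eta .$$

Propositions 1 and 2 now give

$$|I|\leqslant1+A_n(\rho\eta)\leqslant12A.$$

By Turán's theorem (see [1]), a graph on $v$ vertices with independence number at most $\alpha$ has at least $\frac v2\left(\frac v\alpha-1\right)$ edges. Each edge gives at least one of the required pairs, and the pairs $(i,i)$ give $v$ more. With $\alpha=12A$, the total is at least $v^2/(24A)$. ∎

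THEOREM 1. *Let $n\geqslant2$, and let $f,g$ satisfy the assumptions of Section 1.*

*(i) For $0<\eta\leqslant1$ the algorithm always stops and returns an $\eta$-solution. The number $N$ of its evaluations satisfies*

$$\Pr(N>k)\leqslant e^{\Lambda-k/(24A)}\quad(k=0,1,\dots),\qquad \mathbb E N\leqslant30\Lambda A. \tag{5}$$

*(ii) Run the algorithm successively with the tolerances $\rho^j$, $j=0,1,\dots$, and stop if a feasible point is returned. Then either the process stops at an optimal solution of* (P), *or it returns an infinite sequence whose limit points are all optimal. For every $0<\eta\leqslant1$, an $\eta$-solution is returned after an expected total of $O(\Lambda^2A_n(\eta))$ evaluations, and all later outputs are $\eta$-solutions as well.*

*Proof.* (i) Each step removes the chosen cell, so the algorithm is finite. An optimal solution $x^*$ belongs to every $S_k$ and to some cell. When that cell is no longer live, we have $\gamma_k\leqslant f(x^*)=\mu$. Hence at termination a record point exists and is an $\eta$-solution.

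Let $v_k$ be the number of live cells at step $k$, with $v_k=0$ after termination. Apply Proposition 3 to the list of all live cells. It shows that, conditionally on the past, step $k$ removes on average at least $v_k/(24A)$ cells. Together with (2), this gives

$$\mathbb E\,v_{k+1}\leqslant e^{\Lambda}\left(1-\frac1{24A}\right)^k .$$

The event $N>k$ is the event $v_{k+1}\geqslant1$, so Markov's inequality yields the first part of (5). Consequently

$$\mathbb EN\leqslant\sum_{k\geqslant0}\min\{1,e^{\Lambda-k/(24A)}\}\leqslant1+24A(\Lambda+1)\leqslant30\Lambda A .$$

(ii) The $j$-th output $\bar x^j$ lies in $2B$ and satisfies $g(\bar x^j)\leqslant\rho^j$ and $f(\bar x^j)\leqslant\mu$. A feasible output is therefore optimal. By continuity, every limit point of the outputs is optimal too.

Let $J$ be the first index with $\rho^J\leqslant\eta$. Then

$$J+1\leqslant4n\log(1/\eta)+2\leqslant4\Lambda,$$

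and $\rho^j\geqslant\rho\eta$ for all $j\leqslant J$. For each of these runs the code size is at most $11A$ by Proposition 2, and the parameter $\Lambda$ is at most doubled. Summing (5) over these runs completes the proof. ∎

If the algorithm is interrupted after $\lfloor30\Lambda A\rfloor$ evaluations, it fails with probability at most $e^{-5\Lambda/24}<1/3$. This proves the upper bound in (1).

*Remark 2.* It is instructive to compare this with the original rule of [21]. Suppose $S_1\subset B$, and write $a_k=a(x^k)$. For $s<t$, the cut at $x^s$ and the convexity of $g$ give

$$\langle a_s,x^s-x^t\rangle\geqslant g(x^s),\qquad\langle a_t,x^t-x^s\rangle\geqslant g(x^t)-g(x^s).$$

So the points $(x^k+a_k)/2\in B$ with $g(x^k)>\eta$ have squared mutual distances greater than $\eta$. Lifting them to a hemisphere of $R^{n+1}$ shows that there are at most $A_{n+1}(\eta/2)$ of them.

The factor $1/2$ appears because only the earlier cut is known to separate the pair. The random choice lets us use both cuts. We do not know whether the original rule itself can be exponentially slower than (5).

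## 4. DETERMINISTIC IMPLEMENTATION OF THE ALGORITHM

The random cell can be replaced by a list of cells that is selected before any of them is evaluated.

Suppose there are $v\geqslant1$ live cells, with their points $y(Q)$. Let $\mathcal H$ be the family of all sets of live cells of one of the forms

$$\{Q:h(y(Q))>\delta\}\quad(h\text{ affine}),\qquad\{Q:f(y(Q))\geqslant\gamma\}\quad(\gamma\in R).$$

This family is known without further evaluations, and by (4) it contains every $H(Q)$.

Open half-spaces have Vapnik–Chervonenkis dimension $n+1$. By Sauer's lemma (see [1]), they cut out at most $(v+1)^{n+1}$ subsets of a list of $v$ points. In view of (2),

$$|\mathcal H|\leqslant2(v+1)^{n+1}\leqslant e^{2n\Lambda}. \tag{6}$$

For an integer $r\geqslant1$ put $z=\lfloor16nr\Lambda\rfloor+1$. Call a list of $z$ live cells, with repetitions allowed, *$r$-representative* if it has the following property: whenever a union $U$ of $r$ members of $\mathcal H$ has $|U|\leqslant v/2$, fewer than $3z/4$ entries of the list belong to $U$.

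PROPOSITION 4. *An $r$-representative list exists. If $r\geqslant36A$, then for every such list the sets $H(Q)$, with $Q$ in the list, together contain more than half of the live cells.*

*Proof.* Draw the entries independently and uniformly. By Hoeffding's inequality, a given $U$ with $|U|\leqslant v/2$ contains at least $3z/4$ entries with probability at most $e^{-z/8}$. By (6) there are at most $e^{2nr\Lambda}<e^{z/8}$ unions. So a representative list exists.

Now let $r\geqslant36A$. By Proposition 3, every nonempty sublist has an entry $Q$ for which $H(Q)$ contains at least a fraction $1/(24A)$ of that sublist. Apply this $r$ times to the entries not yet covered, repeating an earlier choice if none is left. At most $e^{-3/2}z<z/4$ entries remain uncovered. The union of the $r$ chosen sets thus contains more than $3z/4$ entries. Since the list is representative, this union has more than $v/2$ cells. ∎

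*Deterministic procedure.* Start with $S_1$, $\gamma_1=+\infty$ and $r=1$. While some cell is live, perform the following round.

1. Find an $r$-representative list by finite search.
2. Evaluate $g$ at $y(Q)$ for all its entries. Add the cut (3) for each entry with $g(y(Q))>\eta$. If there are other entries, take the one with the least $f(y(Q))$ as the new record.
3. If more than half of the live cells have survived, double $r$.

THEOREM 2. *Under the assumptions of Theorem 1, and for $0<\eta\leqslant1$, this procedure returns an $\eta$-solution after $O(n\Lambda^2A_n(\eta))$ evaluations. It does not need to know $A_n(\eta)$.*

*Proof.* Correctness follows as in Theorem 1. A round removes every cell of $H(Q)$ for every $Q$ in the list, and costs at most $17nr\Lambda$ evaluations.

By Proposition 4, $r$ is doubled only while $r<36A$. Hence $r<72A$ throughout, and the values of $r$ in the doubling rounds have sum less than $72A$. Every other round at least halves the number of live cells, so by (2) there are at most $2\Lambda$ such rounds. The total number of evaluations is at most

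$$17n\Lambda\cdot72A\,(2\Lambda+1). \qquad ∎$$

Using this procedure in part (ii) of Theorem 1 gives a deterministic convergent method. It reaches every tolerance $\eta$ within $O(n\Lambda^3A_n(\eta))$ evaluations.

## 5. THE CASE OF LINEAR CONSTRAINTS: LOWER BOUNDS

We now show that the code size is unavoidable even when $D$ is a polytope. Put $\eta'=\eta/\rho>\eta$, and fix unit vectors $e_1,\dots,e_M$ with

$$\langle e_i,e_j\rangle\leqslant1-\eta'\quad(i\neq j),\qquad M=A_n(\eta')\geqslant A/11. \tag{7}$$

The last inequality is Proposition 2. The objective will be the concave function

$$f(x)=-\max_j\langle e_j,x\rangle .$$

THEOREM 3. *Let $n\geqslant2$ and $0<\eta\leqslant1$. Suppose that a randomized method makes at most $N$ evaluations, at arbitrary points of $R^n$. Suppose also that it finds an $\eta$-solution with probability at least $2/3$ for the above $f$ and every piecewise linear convex $1$-Lipschitz $g$ with $\emptyset\ne D\subset B$, whichever subgradients the evaluations return. Then $N\geqslant A_n(\eta)/17-1$.*

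*Proof.* Let $P_0\subset B$ be the convex hull of the $e_j$ and of the positive and negative coordinate unit vectors. Describe $P_0$ by affine inequalities $p_l(x)\leqslant0$ with unit gradients, and put

$$\ell_j(x)=\langle e_j,x\rangle-1+\eta' .$$

Let $G$ be the maximum of all the $p_l$ and $\ell_j$. Let $g^{(i)}$ be the same maximum with $\ell_i$ omitted. Fix an order of these affine functions. An evaluation returns the value and the gradient of the first function attaining the maximum.

The feasible set of $g^{(i)}$ lies in $B$, and by (7) it contains $e_i$. Hence its optimal value is $-1$.

Let $x$ be an $\eta$-solution for $g^{(i)}$. Then $\langle e_j,x\rangle\geqslant1$ for some $j$, whereas

$$\langle e_j,x\rangle\leqslant1-\eta'+\eta<1\quad\text{for all } j\neq i.$$

So $i$ is the only index with $\langle e_i,x\rangle\geqslant1$. Thus no point is an $\eta$-solution of two of the $M$ problems.

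Fix the random choices of the method and run it on $G$, for at most $N$ evaluations. Mark the index $i$ whenever $\ell_i$ is the function returned. At most $N$ indices are marked. For an unmarked $i$, the run on $g^{(i)}$ receives the same answers as the run on $G$, and so has the same output. Hence at most $N+1$ of the problems are solved.

Averaging over the random choices gives $2/3\leqslant(N+1)/M$. By (7), $N\geqslant2A/33-1\geqslant A/17-1$. ∎

This completes the proof of (1). If $\eta<7/8$, the origin is interior to all the feasible sets just constructed. In that range, knowing an interior point, as in [12], does not improve the bound.

Theorem 3 concerns methods that see the constraints only through evaluations of their maximum. The next result concerns the number of cuts, however they are found.

Let $F_n(\eta)$ be the least integer $F$ with the following property: for every nonempty compact convex $C\subset B$, there is an intersection $P$ of at most $F$ closed half-spaces such that

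$$C\subset P,\qquad P\cap B\subset C+\eta B .$$

THEOREM 4. *For $n\geqslant2$ and $0<\eta\leqslant1$,*

$$\frac{A_n(\eta)}{44n}\leqslant F_n(\eta)\leqslant25\,\Lambda A_n(\eta).$$

*Proof.* For the upper bound, take $g(x)=\operatorname{dist}(x,C)$ and start from $P=R^n$. This time call a cell live if it contains a point of $P\cap B$ with $g>\eta$, and let $y(Q)$ be such a point.

Only the second case of (4) occurs, and the proof of Proposition 3 applies unchanged. So some cut (3) removes at least a fraction $1/(24A)$ of the live cells. Add this cut to $P$ and repeat. By (2), no cell is live after at most $24\Lambda A+1\leqslant25\Lambda A$ cuts. At that point $P\cap B\subset C+\eta B$.

For the lower bound, suppose first that $M\leqslant4n$. Then $A/(44n)\leqslant1$, and it is enough to note that at least one half-space is needed when $C$ is a single point of the unit sphere.

Otherwise let $q=4n+1$, and let $C$ be the convex hull of all averages of $q$ distinct vectors $e_j$. By (7), for every $i$ and every $x\in C$,

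$$\langle e_i,x\rangle\leqslant1-\left(1-\frac1q\right)\eta'<1-\eta .$$

Hence $\operatorname{dist}(e_i,C)>\eta$, and $P$ must exclude every $e_i$. A half-space containing $C$ excludes at most $4n$ of these vectors, for otherwise it would exclude one of the averages. Therefore $F_n(\eta)\geqslant M/(4n)\geqslant A/(44n)$. ∎

*Remark 3.* Suppose $A>44n$, and take $D$ to be the polytope $C$ of this proof, with the above $f$. Then $\mu>-1+\eta$, while every relaxation containing some $e_j$ has value at most $-1$. So an outer approximation method that starts from $S_1\supset B$ needs at least $A/(44n)$ cuts to bring its lower bound within $\eta$ of $\mu$. This is true even if the method knows $D$ completely and may add any valid linear inequality.

## 6. ILLUSTRATIVE EXAMPLES

By (1), estimates for spherical codes become estimates for Problem (P), and conversely.

A cap of angular radius $\varphi\leqslant\pi/2$ occupies a fraction of the sphere between $\sin^{n-1}\varphi/\sqrt{2\pi n}$ and $\sin^{n-1}\varphi$. Put $\theta=\arccos(1-\eta)$. The caps of radius $\theta$ about a maximal code cover the sphere, and those of radius $\theta/2$ have disjoint interiors. Thus

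$$\big(\eta(2-\eta)\big)^{-(n-1)/2}\leqslant A_n(\eta)\leqslant\sqrt{2\pi n}\,(2/\eta)^{(n-1)/2}. \tag{8}$$

In particular, (1) contains the familiar power of the tolerance.

As a first example, fix $0<\eta\leqslant1/2$ and let $n\to\infty$. The theorem of Kabatiansky and Levenshtein [14] (see also [9]) gives

$$A_n(\eta)\leqslant\eta^{-n/2}\,2^{-0.099n+o(n)} .$$

Since $\Lambda=2^{o(n)}$, the same bound holds for $E_n(\eta)$, for the deterministic procedure of Section 4, and for $F_n(\eta)$.

On the other hand, (8) shows that $A_{n+1}(\eta/2)\geqslant\eta^{-n/2}$. So the guarantee of Theorem 1 is smaller than the one in Remark 2 for the original rule by a factor of at least $2^{0.099n-o(n)}$. Every improvement of the bounds on codes carries over in the same way.

The second example is the tolerance $\varepsilon=LR/2$. Here $A_n(1/2)$ is the kissing number $\tau_n$, the largest number of nonoverlapping unit balls that can touch one unit ball. Formula (1) reads

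$$\frac{\tau_n}{17}-1\leqslant E_n(1/2)\leqslant30\,n\log(72n)\,\tau_n .$$

By (8) and [14],

$$2^{0.207n-o(n)}\leqslant E_n(1/2)\leqslant2^{0.401n+o(n)} .$$

The exponential growth rate of the kissing number is not known. By (1), determining it is equivalent to determining the exponential growth rate of the oracle complexity of concave minimization at this tolerance.
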